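# Finding Consistent Conjunctive Concepts on Two-Object Scenes: A Short Hardness Proof

Claude

*Autonomous unpublished manuscript*

**Keywords:** concept learning, structural domains, conjunctive concepts, NP-completeness, version spaces.

**Abstract.** Haussler proved that it is NP-complete to decide whether some existential conjunctive concept agrees with a given sample, even if every example consists of two objects with Boolean attributes and no relations between them. We give a shorter proof, directly from SAT. Each clause becomes a scene in which one object carries its negated variables and the other its unnegated variables. To recover a truth assignment from a consistent concept, we need only the fact that a conjunction satisfied by two bit vectors is satisfied by their bitwise OR. We also recover two by-products of the original proof: hardness for one-variable concepts, and version spaces with exponentially large boundary sets.

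## 1. Introduction

When each example is a single vector of attribute values, a conjunction consistent with a sample is easy to find: take the most specific conjunction covering the positive examples, and test it on the negative ones. In a *structural* domain an example is a scene with several objects, and the learner must also decide which object plays which role. The main result of Haussler (1989, Theorem 1) is that two objects per scene already make the problem NP-complete. His negative conclusions about the version space method (Mitchell, 1982) and about PAC learning (Valiant, 1984) come from this theorem and its proof. His positive results on sample size and subset queries are independent of it and are not treated here.

Haussler reduces from SAT, using one attribute for each literal. Besides the scenes for variables and clauses, his sample has two auxiliary scenes that control the syntax of a consistent hypothesis. The argument then shows, in turn, that this hypothesis is monotone, that it constrains only one object, that it contains no complementary pair of literals, and that it meets every clause. Kietz (1993) proved a related result for Horn clauses. Ten Cate, Funk, Jung and Lutz (2022) adapted these reductions to conjunctive queries over a fixed schema, again with one position for each literal. We know of no earlier simplification of the proof for two-object scenes.

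Our proof makes use of the second object in the hypothesis instead of eliminating it. One object collects the true variables and the other collects the false ones (Theorem 1, Section 3). As a result, literals need no separate attributes, all positive examples have the same form, and none of the four syntactic steps is needed. The only outside result used is the NP-completeness of SAT.

The closest antecedent is the reduction of hypergraph coloring to *k*-term DNF consistency by Pitt and Valiant (1988), which Haussler also cites. From it we take the idea of using one positive example per coordinate, classifying coordinates by the conjunction that accepts them, and combining accepted examples into a negative one. We break a symmetry with one extra variable, as in the familiar reduction of SAT to not-all-equal SAT. What we add is the encoding of a clause by the two objects of a scene, which lets these ideas prove Haussler's theorem in one step.

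Definitions are given in Section 2. Section 4 contains the by-products and some further remarks, none of which is needed for the theorem.

## 2. Scenes and existential conjunctive concepts

Let $A$ be a nonempty finite set of Boolean attributes. We describe an *object* by the set $X\subseteq A$ of attributes on which it has value 1. A two-object *scene* is an unordered pair $(X,Y)$. Its two objects may have the same description.

An *existential conjunctive expression* has the form

$$\exists^* x_1,\dots,x_r:\ f_1\text{ and }\cdots\text{ and }f_s,$$

where each atomic formula $f_i$ is $a(x_j)=0$, or $a(x_j)=1$, or a vacuous formula allowing both values. A scene *satisfies* the expression if the variables can be bound to **distinct** objects of the scene so that every $f_i$ holds. The scenes satisfying it form an *existential conjunctive concept*. A concept is *consistent* with a sample if it contains all the positive examples and none of the negative ones.

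By grouping atomic formulae according to their variable, we may write any expression, as far as two-object scenes are concerned, as

$$\exists^* x,y:\ \alpha(x)\text{ and }\beta(y), \tag{1}$$

where $\alpha$ and $\beta$ are conjunctions. (If $r=1$, take $\beta$ vacuous. If $r>2$, take $\alpha$ contradictory.) For $B\subseteq A$, we write $x\subseteq B$ for the conjunction of the formulae $a(x)=0$ with $a\notin B$.

If two objects agree on an attribute, their union agrees with them. Hence:

**(U)** *If $X$ and $X'$ both satisfy a conjunction, then so does $X\cup X'$.*

Haussler's general setting has a fixed bound $k\ge2$ on the number of objects per scene, and allows binary relations as well as attributes. There an atomic formula confines a value to an interval of a linear order or to a subtree of a given value tree. We need this generality only for membership in NP.

## 3. Hardness of finding a consistent concept

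We start from the following NP-complete problem (Cook, 1971).

**Definition.** SAT: given a set $V$ of Boolean variables and a collection $C$ of clauses over $V$, decide whether some truth assignment satisfies every clause.

We identify an assignment with its set $T\subseteq V$ of true variables. For a clause $c$, let $N_c$ and $P_c$ be the sets of variables occurring negated and unnegated in $c$. Thus $T$ violates $c$ exactly when

$$N_c\subseteq T\quad\text{and}\quad P_c\subseteq V\setminus T. \tag{2}$$

**Theorem 1** (Haussler, 1989). *Given $m$ examples over $n$ attributes, with $m$ and $n$ part of the input, it is NP-complete to decide whether some existential conjunctive concept is consistent with them. This holds even if there are no binary relations, all attributes are Boolean, and every example has exactly two objects.*

**Proof.** Given $(V,C)$, let $A=V\cup\{z\}$, where $z$ is new. Construct in polynomial time the sample $Q$ consisting of

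- a positive example $(\{a\},\ \emptyset)$ for each $a\in A$, and
- a negative example $(N_c\cup\{z\},\ P_c)$ for each $c\in C$.

For instance, the clause $u\vee\bar v\vee w$ gives the negative example $(\{v,z\},\{u,w\})$.

Suppose that $T$ satisfies $C$, and consider the concept

$$\exists^* x,y:\ x\subseteq T\cup\{z\}\ \text{ and }\ y\subseteq V\setminus T.$$

It contains every positive example, since $\{a\}$ can play one of the two roles and $\emptyset$ can play either. In the negative example for $c$, the object containing $z$ can only play $x$. So this example belongs to the concept only if (2) holds, which it does not. Hence the concept is consistent with $Q$.

Conversely, suppose that (1) is consistent with $Q$. Since $(\{z\},\emptyset)$ is positive, we may name the variables so that $\{z\}$ satisfies $\alpha$ and $\emptyset$ satisfies $\beta$. Let

$$T=\{v\in V:\ \{v\}\text{ satisfies }\alpha\}.$$

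For $v\in V\setminus T$, the object $\{v\}$ satisfies $\beta$, because $(\{v\},\emptyset)$ is positive. If $T$ violated a clause $c$, then by (2) and (U) the object $N_c\cup\{z\}$ would satisfy $\alpha$ and the object $P_c$ would satisfy $\beta$. The concept would then contain a negative example. Hence $T$ satisfies $C$.

Finally, the problem is in NP for every fixed $k$, also in the general setting. If there is no positive example, the empty concept is consistent. Otherwise a consistent expression has at most $k$ variables. Merge atomic formulae with the same attribute or relation and the same arguments by intersecting their ranges, and shrink each interval until its endpoints occur in the sample. This gives a consistent expression of polynomial size, which can be checked by trying at most $k!$ bindings per example. □

## 4. Extensions and remarks

### 4.1. Concepts with one variable

Haussler observes that his reduction also gives hardness for concepts with a single variable. This follows from Theorem 1 by the standard device of listing one attribute vector for each binding of the variables (see, e.g., De Raedt, 1998).

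Let $A'$ be a disjoint copy of $A$, and let $X'$ now denote the copy of $X\subseteq A$. Given a sample $Q$ of two-object scenes, form a sample $Q'$ over $A\cup A'$ by replacing each scene $(X,Y)$ with $(X\cup Y',\,Y\cup X')$ and keeping its label.

**Proposition 1.** *If some concept is consistent with $Q$, then a one-variable concept is consistent with $Q'$. Otherwise no concept is consistent with $Q'$.*

**Proof.** Given (1), let $\gamma$ impose $\alpha$ on the attributes in $A$ and $\beta$ on their copies. Then $X\cup Y'$ satisfies $\gamma$ exactly when $\alpha(X)$ and $\beta(Y)$ hold. So $\exists^*x:\gamma(x)$ classifies each new scene as (1) classifies the old one.

Conversely, suppose $\exists^*x,y:\gamma(x)\text{ and }\delta(y)$ is consistent with $Q'$. The condition "$\gamma(X\cup Y')$ and $\delta(Y\cup X')$" is a conjunction of tests on single attributes of $X$ or of $Y$, so it can be regrouped as "$\alpha(X)$ and $\beta(Y)$." Exchanging $X$ and $Y$ exchanges the two new objects. Hence (1), with this $\alpha$ and $\beta$, is consistent with $Q$. □

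### 4.2. Large version spaces

The *version space* of a sample is the set of concepts consistent with it. Mitchell's algorithm stores its maximally specific members, $S$, and its maximally general members, $G$. Haussler shows that both sets can be exponentially large. Our positive examples give a small construction of this kind.

**Proposition 2.** *Let $|A|=n\ge2$, and take the two-object scenes as the instance space. For the sample with positive examples $(\{a\},\emptyset)$ and negative examples $(\{a\},\{a\})$, $a\in A$, we have $|S|=|G|=2^{n-1}$.*

**Proof.** For $T\subseteq A$, the concept

$$\phi_T=\exists^*x,y:\ x\subseteq T\text{ and }y\subseteq A\setminus T$$

is consistent with the sample.

Conversely, let (1) be consistent. Then each singleton satisfies exactly one of $\alpha$ and $\beta$. Let $T$ be the set of those $a$ for which $\{a\}$ satisfies $\alpha$. If $T\ne A$, the positive example for an attribute outside $T$ shows that $\emptyset$ satisfies $\alpha$. If $T=A$, two disjoint singletons satisfy $\alpha$. In either case $\alpha$ requires no attribute to be 1, so it is equivalent to $x\subseteq T$. By symmetry $\beta$ is equivalent to $y\subseteq A\setminus T$, and the concept is $\phi_T$.

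The scene $(T,A\setminus T)$ satisfies $\phi_U$ only if $U=T$ or $U=A\setminus T$, and in those cases $\phi_U=\phi_T$. So the version space consists of $2^{n-1}$ pairwise incomparable concepts, and it equals both $S$ and $G$. □

### 4.3. Richer object descriptions

The converse direction of Theorem 1 uses no property of $\alpha$ and $\beta$ other than (U). Consistency for concepts of the form (1) therefore remains NP-hard for any language of object descriptions that can express $x\subseteq B$ and whose descriptions are all closed under union. One such language consists of the CNF formulae with at most one negated attribute per clause.
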